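# Binary Decision Rules Between Maximum Likelihood and Maximum Utility: The Exact Asymptotic Price of Efficiency in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary decisions with known, bounded payoffs that may depend on covariates. In a regular logit model of fixed dimension, the maximum likelihood (ML) rule has expected regret $O(1/n)$, but it can be inconsistent when the model is wrong. The maximum utility (MU) rule is consistent for the best rule in its class under every distribution, but its regret in the model is of order $n^{-2/3}$. We determine what it costs to combine the two guarantees. Every procedure with regret $O(1/n)$ on such a model falls short of MU, under some distribution, by at least $(1-o(1))\frac32J^{1/3}\{\log n/(6n)\}^{2/3}$. Here $J$ is an explicit functional of the payoffs and the covariate density along the decision boundary. A safeguarded ML rule matches the ML regret up to $o(1/n)$ in the model and attains this bound uniformly over all distributions. The result follows from a general theorem for VC classes under a margin condition and two local regularity conditions, which also covers intermediate levels of efficiency. Under the margin condition alone, sample splitting gives a price that does not depend on the dimension. With finitely many covariate values, we find the exact price of matching the ML error exponent, and it can be a positive constant.

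**JEL Classification:** C14, C25, C44, C53

**Keywords:** adaptation, binary forecasting, maximum utility, misspecification, regret

## 1 Introduction

A lender deciding which loans to grant can use past data in two ways. She can fit a model for the repayment probability by maximum likelihood and compare the fitted probability with her break-even cutoff. Or she can choose the rule that would have earned the most in the sample, as Elliott and Lieli (2013) propose. The first method relies on the model. The second does not, and it takes account of payoffs that differ across borrowers. Su (2020) adds model selection to the second method, and Pellatt and Sun (n.d.) add PAC-Bayesian model aggregation.

The simulations of Pellatt and Sun show what is at stake. With $n=1000$, a correctly specified cubic logit attains 97% of the optimal normalized utility, their PAC-Bayesian vote 88%, and cubic MU 70%. In a misspecified design with covariate-dependent payoffs, the figures are 31%, 70% and 56%. Correctly specified ML is the only competitor that their rules fail to beat. Can a single rule do as well as ML when the model is right and as well as a utility-based method when it is wrong?

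We define the *price* of a procedure as the largest amount of expected utility that it loses to MU under any distribution. For a logit model of fixed dimension with bounded payoffs and a regular decision boundary, we show that the least price of any procedure with the ML rate is

$$(1+o(1))\,\frac32\,J^{1/3}\left(\frac{\log n}{6n}\right)^{2/3}, \tag{1}$$

with $J$ defined in Section 3.2. The lower bound covers all procedures, including randomized rules and majority votes. At the distribution that establishes it, the regret of the procedure exceeds that of MU by a factor at least of order $\sqrt{\log n}$. The upper bound is attained by keeping the ML rule unless it fails a check based on empirical utility. It holds for all distributions, with no margin, smoothness or identification condition outside the model.

The difference in rates behind this question is well understood. Kim and Pollard (1990) establish cube-root asymptotics for maximum score. Audibert and Tsybakov (2007), Luedtke and Chambaz (2017) and Hu et al. (2022) show that plug-in rules can be faster under correct specification. Horowitz (1992), Jun et al. (2015), Feng et al. (2019) and Crippa (2024) obtain intermediate rates under smoothness. Aggregating a fast rule with a robust one does not settle the matter. Under the relevant margin condition, the optimal aggregation remainder is itself of order $n^{-2/3}$ (Lecué, 2007).

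Our formulation descends from Hodges and Lehmann (1952) and Bickel (1983), who trade worst-case risk against performance under a favored hypothesis. Lepski (1990) and Brown and Low (1996) show that such adaptation costs a logarithm in pointwise estimation, and our lower bound uses their change-of-measure idea. Lepski and Spokoiny (1997) obtain exact constants in the white noise model. In econometrics, Armstrong et al. (2023) derive optimal adaptation between restricted and unrestricted estimators in a normal experiment; see also Andrews et al. (2026). The logarithm in (1) is what this literature would lead one to expect. Its results do not yield (1), because MU is not regular, the target is a rule that need not be identified, and the alternatives are unrestricted. What is new here is the exact constant, and a rule that attains it over all distributions while retaining full ML efficiency.

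The general result concerns VC classes under a margin condition and two local conditions. Suppose that a pilot procedure converges polynomially faster than MU in the model. Within the range that the pilot permits, improving on the MU rate by a factor $e^{L}\to\infty$ has an exact asymptotic price, given by a modulus $\omega$ evaluated at $L/n$. Two further results describe other environments. Under the margin condition alone, a split-sample rule pays a price that is free of the dimension. With finitely many covariate values, matching the ML error exponent can force inconsistency. The large deviation argument for the latter result follows Bahadur (1960) and Hoeffding (1965).

Section 2 sets out the problem. Section 3 contains the general bounds, formula (1), its application to PAC-Bayesian rules, and the two further results. Section 4 gives a data-driven version of the rule, Section 5 concludes, and Section 6 collects the proofs.

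## 2 Forecasting Framework

### 2.1 Model

A decision maker observes $X\in\mathcal X$ and takes an action in $\{-1,1\}$ before an outcome $Y\in\{-1,1\}$ is realized. Her utility $U(a,y,x)$ is known. As in Pellatt and Sun, we work with the loss

$$\ell(a,y,x)=\psi(x,y)1\{a\ne y\},\qquad \psi(x,y)=U(y,y,x)-U(-y,y,x).$$

The stake is $b(x)=\psi(x,1)+\psi(x,-1)$ and the cutoff is $c(x)=\psi(x,-1)/b(x)$.

A *rule* is a measurable map $a:\mathcal X\to\{-1,1\}$. For a distribution $Q$ of $(X,Y)$, write $p_Q(x)=Q(Y=1\mid X=x)$ and $R_Q(a)=E_Q\ell(a(X),Y,X)$. The optimal rule is $a_Q=\operatorname{sign}(p_Q-c)$, with $\operatorname{sign}(0)=-1$, and

$$R_Q(a)-R_Q(a_Q)=E_Q\big[b\,|p_Q-c|\,1\{a\ne a_Q\}\big]. \tag{2}$$

Fix a class of rules $\mathcal R$. Define the regret of a rule and the weighted disagreement of two rules by

$$\mathcal E_Q(a)=R_Q(a)-\inf_{a'\in\mathcal R}R_Q(a'),\qquad V_Q(a,a')=E_Q\big[\psi(X,Y)^2\,1\{a(X)\ne a'(X)\}\big].$$

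Sample versions of $R_Q$ and $V_Q$ are denoted by $R_n$ and $V_n$.

**Assumption 1** *(i) The sample $\{(X_i,Y_i)\}_{i=1}^n$ is iid, $\psi$ is measurable, and $0<\psi\le1$. (ii) $\mathcal R$ has VC dimension at most $q<\infty$.*

Any bounded utility can be rescaled so that $\psi\le1$. We adopt the usual measurability conventions for suprema of empirical processes.

### 2.2 The Price of a Procedure

A *procedure* $\hat a$ maps the sample, and possibly an independent random seed, to a rule. That rule need not belong to $\mathcal R$. Its expected regret is $\operatorname{Reg}_Q(\hat a)=E_Q\mathcal E_Q(\hat a)$. The MU procedure $\hat a_{MU}$ minimizes $R_n$ over $\mathcal R$, with ties broken in any way.

**Definition 1** *The price of a procedure $\hat a$ is*

$$\Pi_n(\hat a)=\sup_Q\big\{\operatorname{Reg}_Q(\hat a)-\operatorname{Reg}_Q(\hat a_{MU})\big\},$$

*where the supremum is over all distributions on $\mathcal X\times\{-1,1\}$.*

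### 2.3 The Probability Model and the Pilot Rule

The decision maker also has a model $\mathcal P$, a set of distributions that may or may not contain the true one. For $P\in\mathcal P$, abbreviate $V_P(a)=V_P(a,a_P)$ and define

$$\omega_P(z)=\sup_{a\in\mathcal R}\Big\{\sqrt{2zV_P(a)}-\mathcal E_P(a)\Big\},\qquad z>0. \tag{3}$$

To first order, a change of distribution of Kullback–Leibler size $z$ can improve a rival rule $a$ relative to $a_P$ by $\sqrt{2zV_P(a)}$. The rival starts from a deficit of $\mathcal E_P(a)$. Thus $\omega_P(z)$ measures how much regret a misspecification of size $z$ can cause.

**Assumption 2** *There are constants $B\ge1$ and $\beta\in(0,1)$ such that, with $\gamma=1/(2-\beta)$, every $P\in\mathcal P$ satisfies the following.*

*(i) $a_P\in\mathcal R$, and $P\{a(X)\ne a_P(X)\}\le B\,\mathcal E_P(a)^\beta$ for every rule $a$.*

*(ii) $P\{a(X)\neq a_P(X)\text{ for some }a\in\mathcal R\text{ with }V_P(a)\le v\}\le Bv$ for all $v>0$.*

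*(iii) $\omega_P(z)\ge z^\gamma/B$ for $0<z\le1/B$.*

Part (i) is the margin condition of Tsybakov (2004). Part (ii) bounds a version of the capacity function of Alexander (1987). Part (iii) says that the margin exponent is sharp within $\mathcal R$. Together, (i) and (iii) imply that $\omega_P(z)$ is of order $z^\gamma$. The regular case is $\beta=1/2$, $\gamma=2/3$. These conditions restrict only the model.

**Assumption 3** *There is a pilot procedure $\hat a_0$, with values in $\mathcal R$, and a constant $\nu>\gamma$ such that $\sup_{P\in\mathcal P}E_P\mathcal E_P(\hat a_0)^2\le Bn^{-2\nu}$ for all $n$.*

The leading example is the ML rule, for which $\nu=1$.

## 3 Adaptation Under Utility-Based Loss

### 3.1 Bounds and Oracle Inequalities for the Price

We write the target regret in the model as

$$r_n=n^{-\gamma}e^{-L},\qquad L=L_n\to\infty.$$

Thus $e^L$ is the desired improvement on the MU rate. The constants $q,B,\beta,\nu$ are fixed in this subsection.

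**Theorem 2** *Let Assumptions 1 and 2 hold, with $L\to\infty$ and $L/n\to0$. Let $P\in\mathcal P$, possibly depending on $n$, and let $\hat a$ be any procedure with $\operatorname{Reg}_P(\hat a)=O(r_n)$. There are distributions $Q_n$ such that*

$$\operatorname{Reg}_{Q_n}(\hat a)\ge(1-o(1))\,\omega_P(L/n),\qquad \operatorname{Reg}_{Q_n}(\hat a_{MU})=O(L^{-1/2})\,\omega_P(L/n).$$

*They have the same covariate distribution as $P$ and lie within total variation distance $\sqrt{L/n}$ of $P$.*

Efficiency at a single distribution is enough to incur the price. In particular, a procedure with price $O(n^{-\gamma})$ has regret at least of order $n^{-\gamma}$ at every $P\in\mathcal P$. This includes MU itself.

The obvious way to attain the bound is to keep the pilot whenever its empirical utility is close to the maximum. This is hard to justify under an arbitrary distribution. Distant rules may be nearly tied, and uniform deviation bounds over $\mathcal R$ are too large to preserve the constant. We therefore certify a preliminary fit on independent data. We then transfer the certificate to the full-sample fit, which in the model is close enough for a uniform bound to be harmless.

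**Definition 3** *Fix $L$, a tolerance $\hat\tau\ge0$ that may depend on the data, and a fallback procedure $\hat a_1$. Set*

$$m=\lceil n/\log n\rceil,\qquad \eta_1=(L/n)^{1-\gamma}L^{-1/2},\qquad \eta_2=n^{\gamma-1}\log n.$$

*Let $\tilde a$ be the pilot computed from the first $m$ observations, and let $R'$ and $V'$ be the sample quantities based on the other $n-m$. The safeguarded rule $\hat a_S$ equals the full-sample pilot $\hat a_0$ if*

$$\max_{a\in\mathcal R}\big\{R'(\tilde a)-R'(a)+\eta_1V'(a,\tilde a)\big\}\le\hat\tau \tag{4}$$

*and*

$$R_n(\hat a_0)-R_n(\tilde a)+\eta_2V_n(\hat a_0,\tilde a)\le n^{-\gamma}. \tag{5}$$

*Otherwise it equals $\hat a_1$.*

**Theorem 4** *Let Assumptions 1–3 hold, with $L\to\infty$ and $L\le(\nu-\gamma)\log n$.*

*(a) For any tolerance and any fallback, uniformly over all distributions $Q$,*

$$\operatorname{Reg}_Q(\hat a_S)\le E_Q\big[\mathcal E_Q(\hat a_1)_+\big]+E_Q\hat\tau+o\big((L/n)^\gamma\big).$$

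*(b) Suppose that, for some fixed $\delta>0$,*

$$\sup_{P\in\mathcal P}P^n\{\hat\tau<(1+\delta)\omega_P(L/n)\}=O(e^{-2L}).$$

*Then, for some $\epsilon>0$, the fallback is used with probability $O(e^{-(1+\epsilon)L})$, uniformly over $\mathcal P$. If the fallback is MU, then uniformly over $\mathcal P$,*

$$\operatorname{Reg}_P(\hat a_S)\le\operatorname{Reg}_P(\hat a_0)+o(r_n).$$

The positive part in (a) can be dropped when the fallback takes values in $\mathcal R$. The two theorems give the exact trade-off.

**Corollary 5** *Let Assumptions 1–3 hold, with $L\to\infty$ and $L\le(\nu-\gamma)\log n$. Every procedure with $\sup_{P\in\mathcal P}\operatorname{Reg}_P(\hat a)=O(r_n)$ satisfies*

$$\Pi_n(\hat a)\ge(1-o(1))\sup_{P\in\mathcal P}\omega_P(L/n).$$

*There is a safeguarded rule with price $(1+o(1))\sup_{P\in\mathcal P}\omega_P(L/n)$ whose regret is at most $\operatorname{Reg}_P(\hat a_0)+o(r_n)=O(r_n)$, uniformly over $\mathcal P$.*

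### 3.2 Linear Decision Rules in the Logit Model

Let $\Lambda$ be the logistic function and let $\phi=(\phi_1,\dots,\phi_q)'$ be a vector of features. Under $P_\theta$, the covariates have a fixed density $f$ and $P_\theta(Y=1\mid X=x)=\Lambda(\phi(x)'\theta)$. Put

$$g_\theta=\phi'\theta-\Lambda^{-1}(c),\qquad \mathcal R=\{\operatorname{sign}g_\theta:\theta\in\mathbb R^q\},\qquad S_\theta=\{x\in\mathcal X:g_\theta(x)=0\}.$$

Let $\mathcal F$ be the space of functions on $\mathcal X$ spanned by $\phi_1,\dots,\phi_q$ and $\Lambda^{-1}(c)$. The model is $\mathcal P=\{P_\theta:\theta\in\Theta_0\}$, with $\Theta_0$ compact. The pilot is $\hat a_{ML}=\operatorname{sign}g_{\hat\theta}$, where $\hat\theta$ maximizes the likelihood over a compact convex set containing $\Theta_0$.

**Assumption 4** *(i) $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The functions $f$ and $b$ are continuous and positive on $\mathcal X$. The functions $\phi$ and $\Lambda^{-1}(c)$ are continuously differentiable on a neighborhood of $\mathcal X$. The $\phi_j$ are linearly independent on $\mathcal X$, and $\dim\mathcal F\ge2$.*

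*(ii) For each $\theta\in\Theta_0$, the set $S_\theta$ meets the interior of $\mathcal X$, the gradient $\nabla_xg_\theta$ does not vanish on $S_\theta$, and $S_\theta\cap\partial\mathcal X$ has zero surface measure. The only members of $\mathcal F$ that vanish on $S_\theta\cap\operatorname{int}\mathcal X$ are the multiples of $g_\theta$.*

The last condition says that the decision boundary identifies the index up to scale. When $d=1$, surface measure is counting measure.

Let $\mu_\theta$ be the measure on $S_\theta$ with density $f/\|\nabla_xg_\theta\|$ with respect to surface measure. Define

$$J(\theta)=\sup_{u\in\mathcal F\setminus\operatorname{span}(g_\theta)}\frac{\left(\int b^2c(1-c)\,|u|\,d\mu_\theta\right)^2}{\int b\,c(1-c)\,u^2\,d\mu_\theta},\qquad J=\sup_{\theta\in\Theta_0}J(\theta). \tag{6}$$

**Theorem 6** *Let Assumptions 1 and 4 hold. Then Assumptions 2 and 3 hold with $\beta=1/2$ and $\nu=1$, and uniformly over $\Theta_0$,*

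$$\omega_{P_\theta}(z)=(1+o(1))\,\tfrac32J(\theta)^{1/3}(z/2)^{2/3}\qquad\text{as }z\to0.$$

*Consequently, for $2/3<s\le1$, the least price of a procedure with regret $O(n^{-s})$ uniformly on the model is*

$$(1+o(1))\,\frac32\,J^{1/3}\left(\frac{(s-2/3)\log n}{2n}\right)^{2/3}.$$

*For $s=1$ this is (1). It is attained by a rule whose regret is at most $\operatorname{Reg}_{P_\theta}(\hat a_{ML})+o(1/n)$, uniformly over $\Theta_0$.*

By the Cauchy–Schwarz inequality, $J(\theta)\le\int b^3c(1-c)\,d\mu_\theta$. Equality holds if $b$ is constant and the model has an intercept. If $c$ is also constant, then $J(\theta)$ is $b^3c(1-c)$ times the density of the index $g_\theta(X)$ at zero. After rescaling payoffs, this covers the first simulation design of Pellatt and Sun with constant cutoff, in which a cubic index has three simple zeros.

Their PAC-Bayesian rules can also serve as the fallback. Given a prior $\pi$ on $\mathbb R^q$, let $\hat\rho_\lambda$ have density proportional to $\exp\{-\lambda R_n(\operatorname{sign}g_\theta)\}$ with respect to $\pi$. The Gibbs rule draws $\theta$ from $\hat\rho_\lambda$. The majority vote is $\operatorname{sign}\{\int\operatorname{sign}g_\theta\,d\hat\rho_\lambda\}$.

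**Corollary 7** *Let Assumptions 1 and 4 hold, and let $\pi$ have a continuous positive density. Let $\hat a_1$ be the Gibbs rule or the majority vote, with any $\lambda\ge n^{2/3}$, possibly chosen from the data. Take $L=\frac13\log n$ and $\hat\tau=(1+\delta)\frac32J^{1/3}\{\log n/(6n)\}^{2/3}$ for a fixed $\delta>0$. Then*

$$\operatorname{Reg}_{P_\theta}(\hat a_S)\le\operatorname{Reg}_{P_\theta}(\hat a_{ML})+o(1/n),\qquad \operatorname{Reg}_Q(\hat a_S)\le E_Q\big[\mathcal E_Q(\hat a_1)_+\big]+(1+o(1))\hat\tau,$$

*uniformly over $\theta\in\Theta_0$ and over all $Q$, respectively.*

### 3.3 Aggregation in Data-Rich Environments

We now allow the class and the model to change with $n$, and give up exact constants. Let $\mathcal Q$ be the set of all distributions satisfying Assumption 2(i). Let $M_n$ be the minimax expected regret over $\mathcal Q$. Let $M_n(r)$ be the same quantity among procedures whose expected regret on $\mathcal P$ is at most $r$.

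**Theorem 8** *Let Assumptions 1(i) and 2(i) hold. The constants $C,c_0,L_0>0$ below depend only on $B$ and $\beta$.*

*(a) Let $1\le L\le m<n$, and let $\hat a_0$ and $\hat a_1$ be any procedures computed from the first $n-m$ observations. The other $m$ observations can be used to select $\hat a\in\{\hat a_0,\hat a_1\}$ so that*

$$\operatorname{Reg}_Q(\hat a)\le\operatorname{Reg}_Q(\hat a_1)+C(L/m)^\gamma\quad\text{for all }Q,$$

$$\operatorname{Reg}_P(\hat a)\le4\operatorname{Reg}_P(\hat a_0)+m^{-\gamma}e^{-L}\quad\text{for all }P\in\mathcal P.$$

*(b) Let $\beta=1/2$, $b\ge1/B$ and $1/B\le c\le1-1/B$. Suppose that, for some $P\in\mathcal P$, the index $g=\Lambda^{-1}(p_P)-\Lambda^{-1}(c)$ has a density between $1/B$ and $B$ on $[0,1/B]$. Suppose also that $\operatorname{sign}(g-\delta)\in\mathcal R$ for $0\le\delta\le1/B$. Let $r=n^{-2/3}e^{-L}$ with $L_0\le L\le n/L_0$, and assume that some procedure has expected regret at most $r/8$ on $\mathcal P$ with $\lfloor n/2\rfloor$ observations. Then*

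$$\max\big\{M_n,\;c_0(L/n)^{2/3}\big\}\le M_n(r)\le M_{\lfloor n/2\rfloor}+C(L/n)^{2/3}.$$

The asymmetric comparison in (a) is in the spirit of Even-Dar et al. (2008). For a class of dimension $q$, the usual regret scale under this margin condition is $(q/n)^{2/3}$, up to logarithms (Massart and Nédélec, 2006; Mukherjee et al., 2019). With $L$ of order $\log n$, the added term in (b) is negligible on that scale once $q/\log n\to\infty$. Part (b) also shows that the order of the lower bound persists when the alternatives keep the optimal rule in $\mathcal R$ and satisfy the same margin condition.

### 3.4 Discrete Covariates

When $\mathcal X$ is finite, regret in the model can decay exponentially. Define

$$I_P(\hat a)=\liminf_{n\to\infty}\big\{-n^{-1}\log\operatorname{Reg}_P(\hat a)\big\}.$$

**Theorem 9** *Let Assumption 1 hold with $\mathcal X$ finite. Suppose that each $P\in\mathcal P$ has full support on $\mathcal X\times\{-1,1\}$, has $p_P(x)\ne c(x)$ for all $x$, and has $a_P\in\mathcal R$. For any pilot $\hat a_0$, put*

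$$\tau^*=\sup\big\{\mathcal E_Q(a_P):P\in\mathcal P,\ D_{\rm KL}(Q,P)\le I_P(\hat a_0)\big\}.$$

*If $I_P(\hat a)\ge I_P(\hat a_0)$ for all $P\in\mathcal P$, then $\sup_Q\liminf_n\operatorname{Reg}_Q(\hat a)\ge\tau^*$ and $\liminf_n\Pi_n(\hat a)\ge\tau^*$. Some such procedure has $\Pi_n(\hat a)\to\tau^*$.*

**Example 1** *Let $X$ be uniform on $\{1,2\}$, with $c=1/2$ and $b(1)>b(2)$. The model has a constant success probability $p\in(0,1)\setminus\{1/2\}$, and $\mathcal R$ consists of the two constant rules. For $p>1/2$, Cramér's theorem shows that the ML exponent is the Bernoulli divergence $\operatorname{kl}(1/2,p)$.*

*Keep $X$ uniform, and take $p_Q(1)=\frac12-\epsilon$ and $p_Q(2)=\frac12+\kappa\epsilon$ with $1<\kappa<b(1)/b(2)$. For small $\epsilon>0$,*

$$D_{\rm KL}(Q,P)<\operatorname{kl}(1/2,p),\qquad \mathcal E_Q(a_P)=\tfrac\epsilon2\{b(1)-\kappa b(2)\}>0.$$

*Hence $\tau^*>0$. Here, unequal stakes make every procedure with the ML exponent inconsistent under some fixed distribution.*

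## 4 Implementation

The maximum in (4) requires one MU computation. Replace the weight $\psi_i=\psi(X_i,Y_i)$ by $\psi_i+\eta_1\psi_i^2$ where $\tilde a$ errs, and by $\psi_i-\eta_1\psi_i^2$ where it is correct. Condition (5) compares two fitted rules and requires no optimization.

The constant (6) depends on the covariate density, but it can be estimated. Let

$$\hat\mu=\frac{\log n}{2n}\sum_{i=1}^n1\big\{|g_{\hat\theta}(X_i)|\le1/\log n\big\}\,\delta_{X_i},$$

where $\delta_x$ is the point mass at $x$. Fix an inner product on $\mathcal F$. Define $\hat J$ by the ratio in (6), with $\hat\mu$ in place of $\mu_\theta$, maximized over unit vectors $u$ orthogonal to $g_{\hat\theta}$. Set $0/0=0$.

**Theorem 10** *Let Assumptions 1 and 4 hold, and fix $\bar J\ge J$ and $\delta>0$. Use the ML pilot, the MU fallback, $L=\frac13\log n$ and*

$$\hat\tau=(1+\delta)\,\tfrac32\min(\hat J,\bar J)^{1/3}\{\log n/(6n)\}^{2/3}.$$

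*Then, uniformly over $\theta\in\Theta_0$,*

$$\operatorname{Reg}_{P_\theta}(\hat a_S)\le\operatorname{Reg}_{P_\theta}(\hat a_{ML})+o(1/n),$$

$$\sup_{Q:\,\operatorname{TV}(Q,P_\theta)\le(\log n)^{-2}}\big\{\operatorname{Reg}_Q(\hat a_S)-\operatorname{Reg}_Q(\hat a_{MU})\big\}\le(1+\delta+o(1))\,\tfrac32J(\theta)^{1/3}\Big(\frac{\log n}{6n}\Big)^{2/3}.$$

*The last bound holds for the supremum over all $Q$ if $J(\theta)$ is replaced by $\bar J$.*

For large $n$, these neighborhoods contain the distributions of Theorem 2. Up to the arbitrary factor $1+\delta$, one rule therefore pays the least possible price near every point of the model, without knowing $f$.

## 5 Conclusion

In regular models of fixed dimension, a decision maker cannot keep the rate of maximum likelihood while doing as well as maximum utility under every distribution. She can keep the full efficiency of maximum likelihood at the price (1), and no asymptotically smaller price is possible. The same safeguard can be attached to PAC-Bayesian rules.

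These results require bounded payoffs and independent observations. The error terms behind (1) vanish only at logarithmic rates, and we make no claim about its accuracy in samples of moderate size. When the dimension grows, we have bounded the order of the price but have not found its constant.

## 6 Appendix of Proofs

Constants $C$ may change from line to line. They do not depend on $n$, on $P\in\mathcal P$, or on $\epsilon$ unless indicated. We write $\mathbb P_n$ for the empirical measure and $QG=E_QG$.

### 6.1 Preliminary Results

For $P\in\mathcal P$, put $G_a=\ell(a_P(X),Y,X)-\ell(a(X),Y,X)$. Then $|G_a|\le1$, $PG_a=-\mathcal E_P(a)$ and $PG_a^2=V_P(a)$.

Given $z>0$, write $t=z^\gamma$, so that $z=t^{2-\beta}$. Assumption 2(i) gives, for every rule $a$,

$$t^{1-\beta}V_P(a)\le B\{\mathcal E_P(a)+t\},\qquad \sqrt{2zV_P(a)}\le\tfrac14\mathcal E_P(a)+Ct. \tag{7}$$

In particular, $0\le\omega_P(z)\le Ct$. For $a\in\mathcal R$ and $0\le\epsilon\le1/2$, we also have

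$$(1+\epsilon)\sqrt{2zV_P(a)}-(1-\epsilon)\mathcal E_P(a)\le\omega_P(z)+C\epsilon t. \tag{8}$$

Indeed, if the left side is positive, (7) implies that both $\mathcal E_P(a)$ and $\sqrt{2zV_P(a)}$ are at most $Ct$.

We use two published inequalities.

First, a VC-subgraph class of bounded dimension with envelope $F$ satisfies $E_Q\sup_G|(\mathbb P_n-Q)G|^2\le C\,QF^2/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Both $G_a$ and $G_a^2$ are fixed functions multiplied by $1\{a\ne a_P\}$. Hence, if $dQ/dP\le2$, Assumption 2(ii) gives

$$E_Q\sup_{a\in\mathcal R:\,V_P(a)\le v}\ \max_{k=1,2}\big|(\mathbb P_n-Q)G_a^k\big|^2\le Cv/n. \tag{9}$$

Second, let $Z$ be the supremum of $\mathbb P_nG$ over centered functions bounded by 2 with variances at most $v$. Bousquet (2002) shows that, with probability at least $1-e^{-y}$,

$$Z\le EZ+\sqrt{2y(v+4EZ)/n}+2y/(3n).$$

Write $D_n(a)=\max_{k=1,2}|(\mathbb P_n-P)G_a^k|$. The two inequalities imply that, with probability at least $1-e^{-y}$ under $P$,

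$$\sup_{a\in\mathcal R:\,V_P(a)\le v}D_n(a)\le\sqrt{2vy/n}+C\sqrt{v/n}+3y/n. \tag{10}$$

**Lemma 11** *Let Assumptions 1 and 2 hold. For each $\epsilon\in(0,1)$ there is $y_\epsilon\ge1$ with the following property. If $P\in\mathcal P$, $y_\epsilon\le y\le n/y_\epsilon$ and $z=y/n$, then with probability at least $1-2e^{-y}$,*

$$D_n(a)\le\sqrt{2zV_P(a)}+\epsilon\{\mathcal E_P(a)+z^\gamma\}\quad\text{for all }a\in\mathcal R.$$

**Proof of Lemma 11.** Let $t=z^\gamma$ and $v_j=j\epsilon^2t^\beta/8$. For each $j\ge1$, apply (10) with $v_j$ and $y+2\log j$. The total failure probability is at most $2e^{-y}$. For $v_{j-1}\le V_P(a)\le v_j$, the identity $zt^\beta=t^2$ gives

$$D_n(a)\le\sqrt{2zV_P(a)}+\epsilon t/2+Cjt\,\big(y^{-1/2}+z^{1-\gamma}\big).$$

By (7), $jt\le t+8B\epsilon^{-2}\{\mathcal E_P(a)+t\}$. The last term of the display is therefore at most $\frac\epsilon2\{\mathcal E_P(a)+t\}$ if $y_\epsilon$ is large enough. ■

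Taking $\epsilon=1/4$ and using (7), we have on the same event

$$|R_n(a)-R_n(a_P)-\mathcal E_P(a)|\le\tfrac12\mathcal E_P(a)+C(y/n)^\gamma\quad\text{for all }a\in\mathcal R. \tag{11}$$

Consequently, for all $y\ge y_{1/4}$,

$$P^n\{\mathcal E_P(\hat a_{MU})>C(y/n)^\gamma\}\le2e^{-y}. \tag{12}$$

For $y>n/y_{1/4}$, this holds because regret is at most one. In particular, $\operatorname{Reg}_P(\hat a_{MU})=O(n^{-\gamma})$.

The next lemma is an offset symmetrization bound of the kind used by Liang et al. (2015). It holds under every distribution.

**Lemma 12** *Let $\mathcal G$ be a class of functions with $|G|\le1$ and at most $K$ distinct restrictions to any $2n$ points. For $0<\eta\le2$, let $\xi=\sup_{G\in\mathcal G}\{QG-\mathbb P_nG-\eta\mathbb P_nG^2\}$. Then*

$$E_Q\xi_+\le\frac{8\log(1+K)}{n\eta}.$$

**Proof of Lemma 12.** Put $s=\eta/8$ and $W=G+4sG^2$, so that $|W|\le2|G|$. Let $G_i,W_i$ denote values on the sample, and $G_i^*,W_i^*$ values on an independent copy. For independent random signs $\sigma_i$,

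$$E_\sigma\exp\Big\{s\sum_i\sigma_i(W_i^*-W_i)\Big\}\le\exp\Big\{4s^2\sum_i(G_i^2+G_i^{*2})\Big\}.$$

Exchanging paired observations and summing over restrictions gives

$$E\sup_G\exp\Big\{s\sum_i(W_i^*-W_i)-4s^2\sum_i(G_i^2+G_i^{*2})\Big\}\le K.$$

The exponent equals $s\sum_i(G_i^*-G_i-\eta G_i^2)$. Jensen's inequality over the copy yields $Ee^{ns\xi}\le K$. Hence $e^{nsE\xi_+}\le Ee^{ns\xi_+}\le1+K$. ■

### 6.2 Proofs for Section 3.1

In this subsection, $z=L/n$ and $t=z^\gamma$.

**Proof of Theorem 2.** Fix $0<\epsilon<1/(2B)$ and choose $h\in\mathcal R$ with

$$\sqrt{2zV_P(h)}-\mathcal E_P(h)\ge\omega_P(z)-\epsilon t.$$

By Assumption 2(iii) and (7), $\mathcal E_P(h)\le Ct$ and $V_P(h)\asymp t^\beta$.

Let $H=G_h-E_P[G_h\mid X]$ and $\sigma^2=PH^2$. Since $a_P$ is optimal, $-1\le E_P[G_h\mid X]\le0$. Therefore $0\le V_P(h)-\sigma^2\le\mathcal E_P(h)$, and $\sigma^2=(1+o(1))V_P(h)$. Define

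$$\frac{dQ}{dP}=1+sH,\qquad s=(1-\epsilon)\frac{\sqrt{2z}}{\sigma}\asymp t^{1-\beta}\to0.$$

For large $n$, $Q$ is a distribution with $dQ/dP\le2$ and the same covariate distribution as $P$. Also, $\operatorname{TV}(Q,P)\le s\sigma/2\le\sqrt z$.

The function $H$ vanishes where $h=a_P$, and $G_a=G_h$ where both $a$ and $h$ differ from $a_P$. Hence every rule $a$ satisfies

$$R_Q(a)-R_Q(a_P)=\mathcal E_P(a)-sP\big[H^21\{a\ne a_P\}\big]\ge\mathcal E_P(a)-s\min\{\sigma^2,V_P(a)\}. \tag{13}$$

Note that $s\sigma^2\le Ct$. Taking $a=h$ in the equality gives

$$R_Q(a_P)-R_Q(h)=s\sigma^2-\mathcal E_P(h)\ge\omega_P(z)-C\epsilon t-o(t). \tag{14}$$

*Regret of $\hat a$.* Let $A=\{\mathcal E_P(\hat a)>n^{-\gamma}\}$. Regret under $P$ is nonnegative for every rule, so Markov's inequality gives $P^n(A)=O(e^{-L})$.

By Taylor expansion, the log likelihood ratio $\sum_i\log\{1+sH(X_i,Y_i)\}$ has mean $(1+o(1))(1-\epsilon)^2L$ and variance at most $CL$ under $Q^n$. For large $n$, Chebyshev's inequality gives

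$$Q^n(A)\le e^{(1-\epsilon/2)L}P^n(A)+\frac{C}{\epsilon^2L}\to0.$$

On $A^c$, we have $sV_P(\hat a)\le sBn^{-\beta\gamma}=O(tL^{-\beta\gamma})$. On $A$, we use $s\sigma^2\le Ct$. Thus (13) implies $E_QR_Q(\hat a)-R_Q(a_P)\ge-o(t)$. Together with (14),

$$\operatorname{Reg}_Q(\hat a)\ge\omega_P(z)-C\epsilon t-o(t).$$

*Regret of MU.* Define

$$T=\sup_{a\in\mathcal R}\frac{|(\mathbb P_n-Q)G_a|}{\sqrt{t\{\mathcal E_P(a)+t\}}}.$$

Apply (9) to the sets $\{a\in\mathcal R:\mathcal E_P(a)\le2^jt\}$, $j\ge0$. Since $\beta<1$,

$$E_QT^2\le C\sum_{j\ge0}\frac{(2^jt)^\beta}{n2^jt^2}\le\frac CL.$$

By (13), $\mathcal E_P(\hat a_{MU})\le\mathcal E_Q(\hat a_{MU})+Ct$. Likewise, $\mathcal E_P(a)\le Ct$ whenever $R_Q(a)\le R_Q(a_P)$. For any such $a\in\mathcal R$, the definition of MU gives

$$R_Q(\hat a_{MU})-R_Q(a)\le|(\mathbb P_n-Q)G_{\hat a_{MU}}|+|(\mathbb P_n-Q)G_a|\le CT\sqrt{t\{\mathcal E_Q(\hat a_{MU})+t\}}.$$

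Taking the supremum over these $a$ and solving the inequality gives $\mathcal E_Q(\hat a_{MU})\le Ct(T+T^2)$. Therefore $\operatorname{Reg}_Q(\hat a_{MU})\le CtL^{-1/2}$.

Finally, $t\le B\omega_P(z)$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ■

**Proof of Theorem 4.**

Part (a). Fix $Q$ and $a^*\in\mathcal R$. Conditionally on the first $m$ observations, apply Lemma 12 on the remaining observations to the single function $\ell(\tilde a(X),Y,X)-\ell(a^*(X),Y,X)$, with $\eta=\eta_1$. Call the resulting variable $\xi_1$.

Apply the lemma again on the full sample, with $\eta=\eta_2$, to all loss differences between members of $\mathcal R$. Call this variable $\xi_2$. Sauer's lemma permits $K=(2n+1)^{2q}$. Thus

$$E_Q(\xi_1)_+\le\frac C{n\eta_1}=CtL^{-1/2},\qquad E_Q(\xi_2)_+\le\frac{C\log n}{n\eta_2}=Cn^{-\gamma}.$$

Both bounds are $o(t)$ and free of $Q$. If (4) and (5) hold, then

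$$R_Q(\tilde a)-R_Q(a^*)\le\hat\tau+\xi_1,\qquad R_Q(\hat a_0)-R_Q(\tilde a)\le n^{-\gamma}+\xi_2.$$

Add these inequalities, take expectations on that event, and let $R_Q(a^*)$ decrease to its infimum. The complementary event contributes at most $E_Q[\mathcal E_Q(\hat a_1)_+]$.

Part (b). Put $\zeta=(\nu-\gamma)/4$. By Assumption 3 and Markov's inequality,

$$\max\{\mathcal E_P(\tilde a),\mathcal E_P(\hat a_0)\}\le n^{-\gamma-\zeta} \tag{15}$$

except with probability at most $Cn^{-3(\nu-\gamma)/2}(\log n)^{2\nu}=O(e^{-5L/4})$. We work on the event (15). Both rules then have $V_P\le v:=Bn^{-\beta(\gamma+\zeta)}$.

Consider (5). Apply (10) with this $v$ and $y=(\log n)^2$. Since $1+\beta\gamma=2\gamma$, both $D_n(\tilde a)$ and $D_n(\hat a_0)$ are $o(n^{-\gamma})$, except with probability $e^{-(\log n)^2}$. Moreover,

$$\eta_2v=Bn^{-\gamma-\beta\zeta}\log n=o(n^{-\gamma}),\qquad V_n(\hat a_0,\tilde a)\le2v+D_n(\hat a_0)+D_n(\tilde a).$$

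The left side of (5) is therefore $o(n^{-\gamma})$, and (5) holds for large $n$.

Consider (4). Fix $\epsilon\le1/4$ and apply Lemma 11 to the last $n-m$ observations with $y=(1+\epsilon)L$. Write $D'$ for the corresponding deviation. For large $n$, we have $y/(n-m)\le(1+\epsilon)^2z$. Except with probability $2e^{-(1+\epsilon)L}$,

$$D'(a)\le(1+\epsilon)\sqrt{2zV_P(a)}+\epsilon\{\mathcal E_P(a)+2t\}\quad\text{for all }a\in\mathcal R.$$

With (15), this gives $\mathcal E_P(\tilde a)+D'(\tilde a)\le3\epsilon t$ for large $n$. Hence

$$R'(\tilde a)-R'(a)\le-\mathcal E_P(a)+D'(a)+3\epsilon t.$$

Since $\eta_1=t^{1-\beta}L^{-1/2}$, (7) also gives, uniformly in $a$,

$$\eta_1V'(a,\tilde a)\le\eta_1\{V_P(a)+D'(a)+V_P(\tilde a)+D'(\tilde a)\}=o(1)\{\mathcal E_P(a)+t\}.$$

The expression maximized in (4) is thus at most

$$(1+\epsilon)\sqrt{2zV_P(a)}-(1-2\epsilon)\mathcal E_P(a)+6\epsilon t\le(1+C\epsilon)\omega_P(z),$$

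by (8) and Assumption 2(iii). Choose $\epsilon$ so that $C\epsilon\le\delta$. Combining the exceptional events, the event $F$ that the fallback is used has probability $O(e^{-(1+\epsilon)L})$.

For the MU fallback, integrating (12) above $y=2L$ gives

$$E_P[\mathcal E_P(\hat a_{MU})1_F]\le Ct\{P^n(F)+e^{-2L}\}=O(L^\gamma e^{-\epsilon L})\,r_n=o(r_n).$$

The event $F^c$ contributes at most $\operatorname{Reg}_P(\hat a_0)$. ■

**Proof of Corollary 5.** For the lower bound, apply Theorem 2 along a sequence of $P$ that asymptotically attains $\sup_P\omega_P(L/n)$. For the upper bound, apply Theorem 4 with the MU fallback and $\hat\tau=(1+\delta)\sup_P\omega_P(L/n)$. Let $\delta$ tend to zero sufficiently slowly. Assumption 3 gives $\operatorname{Reg}_P(\hat a_0)\le\sqrt B\,n^{-\nu}\le\sqrt B\,r_n$. ■

### 6.3 Proofs for Section 3.2

**Proof of Theorem 6.** The boundary calculation is of the type used by Kim and Pollard (1990). We argue along sequences $\theta_j\to\theta$ in $\Theta_0$, so that compactness gives uniformity.

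*Step 1: a boundary formula.* Let $\delta_j\to0$ with $\delta_j>0$. Let the functions $\Psi_j(w,x)$ be uniformly bounded and vanish for $|w|>C$. Suppose that, for each $x\in S_\theta$ and almost every $w$, $\Psi_j(w,x_j)\to\Psi(w,x)$ whenever $x_j\to x$. Then

$$\delta_j^{-1}E\,\Psi_j\big(g_{\theta_j}(X)/\delta_j,X\big)\to\int\!\!\int\Psi(w,x)\,dw\,d\mu_\theta(x). \tag{16}$$

To see this, note that the integrand eventually vanishes outside any fixed neighborhood of $S_\theta$. Cover $S_\theta$ by finitely many boxes, on each of which one partial derivative of $g_\theta$ is bounded away from zero. Take a continuous partition of unity subordinate to these boxes.

In each box, replace that coordinate by $w=g_{\theta_j}(x)/\delta_j$. With $w$ and the other coordinates fixed, $x$ converges to the corresponding zero of $g_\theta$. The indicator of $\mathcal X$ converges except on the null set $S_\theta\cap\partial\mathcal X$. Dominated convergence gives (16), because the limiting Jacobian measure is surface measure divided by $\|\nabla_xg_\theta\|$.

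*Step 2: the margin condition.* Taking $\Psi_j=1\{|w|\le1\}$ shows that $\Pr\{|g_\theta(X)|\le s\}\le Cs$, uniformly in $\theta\in\Theta_0$ and $s>0$. Also, $b|p_{P_\theta}-c|\asymp|g_\theta|$ uniformly on $\mathcal X$. By (2), for every rule $a$ and every $s>0$,

$$\mathcal E_{P_\theta}(a)\ge C^{-1}s\,\big[\Pr\{a\ne a_{P_\theta}\}-Cs\big].$$

Optimizing over $s$ proves Assumption 2(i) with $\beta=1/2$.

*Step 3: nearby rules.* Fix an inner product on $\mathcal F$. Suppose that $a_j\in\mathcal R$ and $V_{P_{\theta_j}}(a_j)\to0$. Since $g_\theta$ changes sign, $a_j$ is eventually nonconstant. We can therefore write $a_j=\operatorname{sign}u_j$ with $u_j\in\mathcal F$ and $\|u_j\|=1$.

Any limit point $u$ satisfies $ug_\theta\ge0$, since otherwise the rules would disagree on a fixed open set. Thus $u$ vanishes on $S_\theta\cap\operatorname{int}\mathcal X$, across which $g_\theta$ changes sign. By Assumption 4(ii), $u$ is a positive multiple of $g_\theta$. After rescaling,

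$$a_j=\operatorname{sign}(g_{\theta_j}+\delta_je_j),\qquad \|e_j\|=1,\quad e_j\perp g_{\theta_j},\quad 0\le\delta_j\to0.$$

Conversely, every rule of this form belongs to $\mathcal R$ when $\delta_j$ is small. Its index is a positive multiple of some $g_{\theta'}$.

Pass to a subsequence with $e_j\to e$, and set aside the trivial case $\delta_j=0$. The two rules disagree when $w=g_{\theta_j}/\delta_j$ lies between $0$ and $-e_j(x)$. On $S_\theta$, we have $E[\psi^2\mid X]=b^2c(1-c)$, and the derivative of $\Lambda$ at the index equals $c(1-c)$. Thus (2) and (16) give

$$\frac{V_{P_{\theta_j}}(a_j)}{\delta_j}\to A(e):=\int b^2c(1-c)|e|\,d\mu_\theta,\qquad \frac{2\mathcal E_{P_{\theta_j}}(a_j)}{\delta_j^2}\to K(e):=\int bc(1-c)e^2\,d\mu_\theta. \tag{17}$$

Both limits are positive by Assumption 4(ii).

By compactness, every rule in $\mathcal R$ with $V_{P_\theta}(a)\le v$ therefore has such a representation with $\delta\le Cv$, provided that $v$ is small. All these rules agree with $a_{P_\theta}$ outside $\{|g_\theta|\le Cv\}$. Step 2 now gives Assumption 2(ii), which is trivial for larger $v$.

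*Step 4: the modulus.* By (7), only rules with $V_{P_\theta}(a)=O(z^{1/3})$ can make the expression in (3) positive. For these rules, $\delta=O(z^{1/3})$. Elementary maximization gives

$$\sup_{\delta\ge0}\Big\{\sqrt{2z\delta A(e)}-\tfrac12\delta^2K(e)\Big\}=\tfrac32\Big\{\frac{A(e)^2}{K(e)}\Big\}^{1/3}(z/2)^{2/3}.$$

Adding a multiple of $g_\theta$ to $u$ does not change the ratio in (6). Hence (17) implies

$$\frac{\omega_{P_{\theta_j}}(z_j)}{(z_j/2)^{2/3}}\to\tfrac32J(\theta)^{1/3}\quad\text{whenever }\theta_j\to\theta,\ z_j\to0.$$

It follows that $J(\cdot)$ is continuous and that the convergence is uniform. Since $J(\theta)$ is positive and finite, Assumption 2(iii) holds.

*Step 5: the pilot.* Except with exponentially small probability, $\mathbb P_n\phi\phi'\succeq\frac12E\phi\phi'$. On this event, the average negative log likelihood is uniformly strongly convex on the compact parameter set. Therefore $\|\hat\theta-\theta\|$ is at most $C$ times the norm of the average score at $\theta$.

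The scores are bounded and centered, so $E\|\hat\theta-\theta\|^4\le Cn^{-2}$. The rules $\hat a_{ML}$ and $a_{P_\theta}$ can disagree only where $|g_\theta|\le C\|\hat\theta-\theta\|$. Step 2 gives

$$\mathcal E_{P_\theta}(\hat a_{ML})\le C\|\hat\theta-\theta\|^2,$$

which proves Assumption 3 with $\nu=1$.

The remaining claims follow from Corollary 5 with $L=(s-2/3)\log n$. ■

**Proof of Corollary 7.** The bound for arbitrary $Q$ is Theorem 4(a).

Under $P_\theta$, let $\rho$ be $\pi$ conditioned on the ball of radius $n^{-1/2}$ around $\theta$. Its average regret is $O(1/n)$, and $D_{\rm KL}(\rho,\pi)\le C\log n$. The measure $\hat\rho_\lambda$ minimizes average empirical risk plus $D_{\rm KL}(\cdot,\pi)/\lambda$. Apply (11) with $y=2\log n$. With probability at least $1-2n^{-2}$, simultaneously for all $\lambda\ge n^{2/3}$,

$$\int\mathcal E_{P_\theta}\,d\hat\rho_\lambda\le3\int\mathcal E_{P_\theta}\,d\rho+\frac{2D_{\rm KL}(\rho,\pi)}\lambda+C\Big(\frac{\log n}n\Big)^{2/3}\le Cn^{-2/3}\log n.$$

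Wherever the vote differs from $a_{P_\theta}$, at least half of the posterior mass does too. By (2), the regret of the vote is at most twice this bound.

By Theorem 4(b), the fallback is used with probability $O(n^{-(1+\epsilon)/3})$. Its contribution to expected regret is therefore $O(n^{-1-\epsilon/3}\log n+n^{-2})=o(1/n)$. ■

### 6.4 Proofs for Sections 3.3 and 3.4

**Proof of Theorem 8.**

Part (a). Let $t=(L/m)^\gamma$, $\eta=t^{1-\beta}/(8B)$ and $\tau=Kt$, with $K\ge1$ chosen below. Let $G$ be the loss of $\hat a_0$ minus the loss of $\hat a_1$. Select $\hat a_0$ if the mean of $W=G+\eta G^2$ over the last $m$ observations is at most $\tau$. Otherwise select $\hat a_1$. Condition throughout on the two fitted rules.

Under any $Q$, Lemma 12 for a single function bounds the expected loss relative to $\hat a_1$ by $\tau+8\log2/(m\eta)\le Ct$.

Under $P\in\mathcal P$, write $e_i=\mathcal E_P(\hat a_i)$ and $u=\tau+e_1$. If $e_0>u/4$, either choice has regret at most $4e_0$. If $\tau\ge2$, the rule always selects $\hat a_0$. We may thus assume that $e_0\le u/4$ and $u\le3$.

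The margin condition gives $PG^2\le B(e_0^\beta+e_1^\beta)\le2Bu^\beta$. Since $t\le u$, it follows that $\eta PG^2\le u/4$ and $\tau-PW\ge u/2$. Bernstein's inequality bounds the probability of selecting $\hat a_1$ by

$$\exp(-c_1mu^{2-\beta})\le\exp(-c_1Lu/t),$$

where $c_1>0$ depends only on $B$. With $w=u/t\ge K$, this event contributes at most $m^{-\gamma}L^\gamma we^{-c_1Lw}$ to expected regret. For $K$ large enough, this is at most $m^{-\gamma}e^{-L}$ for all $L\ge1$.

Part (b). For the upper bound, apply part (a) with $m=\lceil n/2\rceil$ and with $L+2$ in place of $L$. Take $\hat a_1$ to be within $(L/n)^{2/3}$ of minimax over $\mathcal Q$. The resulting regret on $\mathcal P$ is at most $r/2+2^{2/3}e^{-2}r\le r$.

For the lower bound, $M_n(r)\ge M_n$ is immediate. Let $\delta=c_2(L/n)^{1/3}$ for a small constant $c_2>0$, and let $D=\{0<g\le\delta\}$. Define $Q$ by replacing $p_P$ with $2c-p_P$ on $D$, leaving everything else unchanged.

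Then $a_Q=\operatorname{sign}(g-\delta)\in\mathcal R$ and $|p_Q-c|=|p_P-c|$. By (2), $Q\in\mathcal Q$. On $D$ we have $p_P-c\asymp g$, so

$$\Delta:=E_P[b(p_P-c)1_D]\ge\delta^2/C,\qquad nD_{\rm KL}(Q,P)\le Cn\delta^3\le L/4.$$

Every rule satisfies $\mathcal E_P(a)+\mathcal E_Q(a)\ge\Delta$.

Suppose that $\operatorname{Reg}_P(\hat a)\le r$, and let $A=\{\mathcal E_P(\hat a)>\Delta/2\}$. Then $P^n(A)\le2r/\Delta\le e^{-L}$ if $L_0$ is large enough. Data processing for Kullback–Leibler divergence gives

$$Q^n(A)\le\frac{nD_{\rm KL}(Q,P)+\log2}{L}\le\frac12.$$

Hence $\operatorname{Reg}_Q(\hat a)\ge\Delta/4\ge c_0(L/n)^{2/3}$. ■

**Proof of Theorem 9.** Under each $P\in\mathcal P$, the regrets of rules other than $a_P$ are bounded away from zero. Thus $I_P(\hat a)$ is also the exponent of $P^n(\hat a\ne a_P)$.

Suppose that $D_{\rm KL}(Q,P)<K<I_P(\hat a_0)\le I_P(\hat a)$. The law of large numbers for the log likelihood ratio gives

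$$Q^n(\hat a\ne a_P)\le e^{nK}P^n(\hat a\ne a_P)+o(1)\to0.$$

Therefore $\operatorname{Reg}_Q(\hat a)\to\mathcal E_Q(a_P)$, while $\operatorname{Reg}_Q(\hat a_{MU})\to0$. Distributions on the boundary of the divergence ball are approached by mixing them with $P$. If $I_P(\hat a_0)=0$, that $P$ contributes zero to $\tau^*$, and the corresponding bound follows by taking $Q=P$. This proves both lower bounds.

For attainment, keep $\hat a_0$ if $R_n(\hat a_0)-\min_{\mathcal R}R_n\le\tau^*$, and use MU otherwise. There are finitely many rules on $\mathcal X$, so the expected regret is at most $\tau^*+O(n^{-1/2})$, uniformly in $Q$.

Under $P$, this procedure differs from $a_P$ only if the pilot does, or if $\mathcal E_{\mathbb P_n}(a_P)>\tau^*$. The latter event implies $D_{\rm KL}(\mathbb P_n,P)>I_P(\hat a_0)$. Its probability is at most $(n+1)^{2|\mathcal X|}e^{-nI_P(\hat a_0)}$ (Cover and Thomas, 2006, Theorem 11.2.1). The procedure therefore has the required exponents. ■

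### 6.5 Proofs for Section 4

**Proof of Theorem 10.** Put $h=1/\log n$, and suppose that $\operatorname{TV}(Q,P_\theta)\le h^2$. By Hoeffding's inequality, the sample mean under $Q$ of any given bounded function is within $Ch^2$ of its mean under $P_\theta$, except with probability $Ce^{-nh^4/C}$.

Apply this to the score and to $\phi\phi'$. Step 5 in the proof of Theorem 6 then gives $\|\hat\theta-\theta\|\le Ch^2$. Consequently, the strip $\{|g_{\hat\theta}|\le h\}$ lies between the two nonrandom strips $\{|g_\theta|\le h\pm Ch^2\}$.

Let $F\ge0$ be continuous. Apply Hoeffding's inequality to $F$ times the indicators of these two strips, and then use (16). Outside an event of the same probability order,

$$\int F\,d\hat\mu=\int F\,d\mu_\theta+o(1),$$

uniformly in $\theta$ and $Q$.

The integrands in (6), indexed by unit vectors $u$, form a compact set of continuous functions. A finite covering argument makes the convergence uniform over them. For unit vectors orthogonal to $g_{\hat\theta}$, the limiting denominator is bounded away from zero by Assumption 4(ii) and compactness. Therefore, for each fixed $\epsilon>0$,

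$$Q^n\{|\hat J-J(\theta)|>\epsilon\}=O(1/n),$$

uniformly in $\theta$ and in these $Q$.

Taking $Q=P_\theta$ verifies the condition of Theorem 4(b), with $\delta/2$ in place of $\delta$. This proves the efficiency claim. The same convergence, together with the cap $\bar J$, bounds $E_Q\hat\tau$ on each neighborhood. The cap alone bounds it for every $Q$. Both remaining claims follow from Theorem 4(a). ■

## References

Alexander, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probability Theory and Related Fields*, 75:379–423.

Andrews, I., Li, R., and Shang, Y. (2026). Misspecification-averse estimation. arXiv:2604.23176.

Armstrong, T. B., Kline, P., and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633.

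Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22:229–252.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pages 511–528. Academic Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, second edition. Wiley.

Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.

Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174:15–26.

Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37.

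Feng, H., Ning, Y., and Zhao, J. (2019). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36:369–401.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60:505–531.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68:4236–4245.

Jun, S. J., Pinkse, J., and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference. *Journal of Econometrics*, 187:201–216.

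Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Lecué, G. (2007). Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, 13:1000–1022.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Annals of Statistics*, 25:2512–2546.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Luedtke, A. and Chambaz, A. (2017). Faster rates for policy learning. arXiv:1704.06431.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2019). Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.

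Pellatt, D. F. and Sun, Y. (n.d.). Binary forecast and decision rules via PAC Bayesian model aggregation. Working paper, University of California, San Diego.

Su, J.-H. (2020). Model selection in utility-maximizing binary prediction. *Journal of Econometrics*. arXiv:1903.00716.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32:135–166.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
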